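# Asymptotically sharp 2-norm error bounds and rank requirements for HSS approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every HSS block row and column of a matrix, with respect to a perfectly balanced binary tree of depth $p$, is within $\epsilon$ of rank $k\ge1$ in the 2-norm. Kressner, Massei, and Robol proved that the matrix is then within $\sqrt{2^{p+2}-4}\,\epsilon$ of a matrix of HSS rank $k$. We study the worst case over all such matrices and all leaf sizes, and allow the approximation to have any HSS rank $K\ge k$. For $K=k$, the optimal constant lies between $\sqrt{2^p-1}$ and $\sqrt{2^p+2p-2}$. For fixed $k$ and $K$, it is of exact order $2^{p/(2\lfloor K/k\rfloor)}$. No rank guarantees a constant below $(p-1)/\sqrt2$. For fixed $\eta>0$, $\gamma\ge(1/\sqrt2+\eta)p$, and $\log\gamma=o(p)$, the smallest rank that guarantees the error $\gamma\epsilon$ is asymptotic to $kp/(2\log_2\gamma)$ as $p\to\infty$.

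## 1. Introduction

The subject of this work is the approximation of a matrix $A\in\mathbb C^{n\times n}$ in the hierarchically semi-separable (HSS) format, under the assumption

$$
\sigma_{k+1}\big(A(\tau,\bar\tau)\big)\le\epsilon,\qquad \sigma_{k+1}\big(A(\bar\tau,\tau)\big)\le\epsilon. \tag{1.1}
$$

Here $\tau$ runs through the index sets of a perfectly balanced binary cluster tree of depth $p$, and $\bar\tau$ is the complement of $\tau$. For $\epsilon=0$, condition (1.1) says that $A$ has HSS rank at most $k$. With leaves of size $O(k)$, such a matrix can be stored and factorized at a cost linear in $n$ [11].

In applications, (1.1) with $\epsilon>0$ is what an analysis of individual blocks delivers. Examples are the Cauchy-like matrices arising from Toeplitz problems [10] and the solutions of Sylvester equations with HSS coefficients [8]. Since the blocks overlap, their low-rank approximations need not fit together. Kressner, Massei, and Robol [8, Theorem 4.7] showed that (1.1) nevertheless yields a matrix $B$ of HSS rank at most $k$ with

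$$
\|A-B\|_2\le\sqrt{2^{p+2}-4}\;\epsilon. \tag{1.2}
$$

For a fixed leaf size, this constant grows like $\sqrt n$.

We ask how much of this growth is necessary, and how much of it can be removed by raising the rank. Let $E_p(k,K)$ be the smallest constant such that (1.1) implies $\|A-B\|_2\le E_p(k,K)\,\epsilon$ for some $B$ of HSS rank at most $K$, whatever the sizes of the leaves.

Besides (1.2), there is the elementary bound $E_p(k,kp)\le p$, which results from truncating the off-diagonal blocks of each level separately. We are not aware of earlier improvements of (1.2) under assumption (1.1), or of lower bounds for $E_p$. Xi et al. [10] gave an earlier error bound in the Frobenius norm. Börm [3] controls the 2-norm error of $\mathcal H^2$-compression through level-dependent weights, so that the ranks are governed by weighted blocks instead of (1.1). Amsel et al. [1] and Yesypenko [12] compare a computed approximation with the best one in the Frobenius norm. Their results do not say how small the best 2-norm error is under (1.1).

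We prove the following statements for $k\ge1$.

1. For every $p\ge1$,
$$\sqrt{2^p-1}\le E_p(k,k)\le\sqrt{2^p+2p-2}.$$
The upper bound is asymptotically half of (1.2), and its distance from the lower bound tends to zero.

2. For fixed $K\ge k$, the constant $E_p(k,K)$ is of exact order $2^{p/(2\lfloor K/k\rfloor)}$. Thus rank $2k$ reduces the growth from $2^{p/2}$ to $2^{p/4}$, while rank $2k-1$ gains at most a constant factor.

3. For every $K$ we have $E_p(k,K)\ge(p-1)/\sqrt2$. On the other hand, fix $\eta>0$ and let $\gamma\ge(1/\sqrt2+\eta)p$ with $\log\gamma=o(p)$. Then the smallest $K$ with $E_p(k,K)\le\gamma$ is
$$(1+o(1))\,\frac{kp}{2\log_2\gamma}\qquad(p\to\infty),$$
uniformly in $k$. In particular, the error $p\epsilon$ requires a rank of about $kp/(2\log_2p)$ instead of $kp$.

Our construction for $K=k$ replaces singular value truncation by the extension of nonnegative subspaces of an indefinite form. This device is classical in Hankel-norm approximation; see Ball and Helton [2] and, for the related theory of sequentially structured matrices, Dewilde and van der Veen [5]. We combine it with Parrott's completion theorem [9] to treat the rows and columns of a tree simultaneously. The third statement needs a further ingredient: a conversion from non-nested to nested low-rank structure whose error involves the depth only through $\log^2p$ and a freely chosen compression parameter.

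Section 2 fixes the notation and recalls two tools. Section 3 treats the case $K=k$, and Section 4 treats multiples of $k$. In Section 5 we determine the attainable accuracy and the rank it requires. Section 6 lists some open questions.

## 2. Hierarchical formats and extension results

Throughout, $\|\cdot\|$ is the 2-norm, $\preceq$ is the Loewner order, and $p,k\ge1$.

### 2.1. HODLR and HSS matrices

A cluster tree $\mathcal T_p$ has the root $\mathcal I=\{1,\dots,n\}$ on level $0$. Each node on a level $\ell<p$ is the disjoint union of two children on level $\ell+1$. The *height* of a node on level $\ell$ is $p-\ell$. For $\tau\ne\mathcal I$, we write $\tau'$ for its sibling and $\bar\tau=\mathcal I\setminus\tau$.

Following [8], we call $A(\tau,\bar\tau)$ an *HSS block row* and $A(\bar\tau,\tau)$ an *HSS block column*. The largest of their ranks is the *HSS rank* of $A$. If (1.1) holds for all $\tau\neq\mathcal I$, then $A$ is an *$\epsilon$-$(\mathcal T_p,k)$-HSS matrix*. By scaling, it suffices to consider $\epsilon=1$.

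The *HODLR rank* (hierarchically off-diagonal low-rank) of $A$ is the largest rank of a *sibling block* $A(\tau,\tau')$. Every matrix splits as

$$A=A_{\rm diag}+A_1+\dots+A_p,$$

where $A_{\rm diag}$ contains the diagonal blocks of the leaves and $A_\ell$ contains the sibling blocks on level $\ell$. The norm of $A_\ell$ is the largest norm of these blocks. Both the HSS rank and the HODLR rank are subadditive.

For the lower bounds we use leaves of a common size $d$, numbered $1,\dots,2^p$, and write $B_{ij}$ for the corresponding blocks of a matrix $B$. Let $\Pi_i$ be the orthogonal projector onto the orthogonal complement of the range of the $i$th leaf's HSS block row of $B$. If $B$ has HSS rank at most $K$, then

$$
\operatorname{tr}\Pi_i\ge d-K,\qquad \Pi_iB_{ij}=0\quad(j\ne i). \tag{2.1}
$$

### 2.2. Two extension results

The first result is Parrott's theorem [9]; explicit formulas for the completion are given in [4].

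**Lemma 2.1.** *Let $M$ be a square matrix and let $P,Q$ be orthogonal projectors. There is a matrix $D$ with $PD=PM$, $DQ=MQ$, and $\|D\|=\max\{\|PM\|,\|MQ\|\}$.*

For a Hermitian matrix $H$, a subspace is called *$H$-nonnegative* if $y^*Hy\ge0$ for all of its elements. The following fact is standard.

**Lemma 2.2.** *If there is an $H$-nonnegative subspace of codimension at most $k$, then every $H$-nonnegative subspace is contained in one of codimension at most $k$.*

*Proof.* The assumption implies that $H$ has at most $k$ negative eigenvalues. Hence $H=S_+^*S_+-S_-^*S_-$, where $S_-$ has at most $k$ rows. On an $H$-nonnegative subspace $\mathcal Y$ we have $\|S_-y\|\le\|S_+y\|$. Therefore $S_+y\mapsto S_-y$ is a well-defined contraction on $S_+\mathcal Y$. Extend it by zero on the orthogonal complement to a contraction $C$. Then $\ker(S_--CS_+)$ contains $\mathcal Y$, is $H$-nonnegative, and has codimension at most $k$. $\square$

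## 3. Approximation without increasing the rank

### 3.1. A bottom-up construction

We build the error matrix, starting from the leaves. Each node $\tau$ receives a square matrix $D_\tau$ indexed by $\tau$. Each node other than the root also receives subspaces $\mathcal Y_\tau,\mathcal Z_\tau\subseteq\mathbb C^\tau$, which will annihilate the HSS block row and column of the approximation. For such a node of height $h$, put $a_h=2^h$, $b_h=2^h+2h$, and

$$
\begin{aligned}
H^{\rm r}_\tau&=I-a_h^{-1}A(\tau,\bar\tau)A(\tau,\bar\tau)^*-b_h^{-1}D_\tau D_\tau^*,\\
H^{\rm c}_\tau&=I-a_h^{-1}A(\bar\tau,\tau)^*A(\bar\tau,\tau)-b_h^{-1}D_\tau^*D_\tau .
\end{aligned}
$$

**Algorithm 1.** Visit the nodes $\tau$ in order of increasing height.

1. If $\tau$ is a leaf, set $D_\tau=0$ and $\widehat{\mathcal Y}_\tau=\widehat{\mathcal Z}_\tau=\{0\}$.
2. If $\tau$ has children $\sigma,\sigma'$, set
$$
\widehat{\mathcal Y}_\tau=\mathcal Y_\sigma\oplus\mathcal Y_{\sigma'},\qquad
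\widehat{\mathcal Z}_\tau=\mathcal Z_\sigma\oplus\mathcal Z_{\sigma'},\qquad
M_\tau=\begin{bmatrix}D_\sigma&A(\sigma,\sigma')\\A(\sigma',\sigma)&D_{\sigma'}\end{bmatrix}.
$$
Obtain $D_\tau$ from Lemma 2.1, applied to $M_\tau$ and the orthogonal projectors onto $\widehat{\mathcal Y}_\tau$ and $\widehat{\mathcal Z}_\tau$.
3. If $\tau\ne\mathcal I$, extend $\widehat{\mathcal Y}_\tau$ to an $H^{\rm r}_\tau$-nonnegative subspace $\mathcal Y_\tau$, and $\widehat{\mathcal Z}_\tau$ to an $H^{\rm c}_\tau$-nonnegative subspace $\mathcal Z_\tau$, both of codimension at most $k$.

Return $B=A-D_{\mathcal I}$.

**Lemma 3.1.** *Let $A$ be a $1$-$(\mathcal T_p,k)$-HSS matrix. Then the extensions in step 3 exist, and $\|D_\tau\|^2\le 2^h+2h-2$ for every node of height $h\ge1$.*

*Proof.* We use induction on $h$. At a leaf, the subspaces exist by (1.1).

Let $h\ge1$ and abbreviate $a=a_{h-1}$, $b=b_{h-1}$. Then $2a=a_h$ and $a+b=b_h-2$. Take $y=(y_1,y_2)\in\mathcal Y_\sigma\oplus\mathcal Y_{\sigma'}$. The inequality $\|u+v\|^2/(\alpha+\beta)\le\|u\|^2/\alpha+\|v\|^2/\beta$ gives

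$$
\begin{aligned}
\frac{\|A(\tau,\bar\tau)^*y\|^2}{2a}&\le\frac{\|A(\sigma,\bar\tau)^*y_1\|^2+\|A(\sigma',\bar\tau)^*y_2\|^2}{a},\\
\frac{\|M_\tau^*y\|^2}{a+b}&\le\frac{\|A(\sigma,\sigma')^*y_1\|^2+\|A(\sigma',\sigma)^*y_2\|^2}{a}+\frac{\|D_\sigma^*y_1\|^2+\|D_{\sigma'}^*y_2\|^2}{b}.
\end{aligned}
$$

At the root, the terms involving $\bar\tau$ are absent. We add the two inequalities and use $\bar\sigma=\bar\tau\cup\sigma'$, $\overline{\sigma'}=\bar\tau\cup\sigma$, and the nonnegativity of $\mathcal Y_\sigma$ and $\mathcal Y_{\sigma'}$. This yields

$$
\frac{\|A(\tau,\bar\tau)^*y\|^2}{a_h}+\frac{\|M_\tau^*y\|^2}{b_h-2}\le\|y\|^2\qquad(y\in\widehat{\mathcal Y}_\tau). \tag{3.1}
$$

The analogous inequality holds for the columns and $\widehat{\mathcal Z}_\tau$. Lemma 2.1 therefore gives $\|D_\tau\|^2\le b_h-2$.

Now let $\tau\neq\mathcal I$. Since $D_\tau^*y=M_\tau^*y$ on $\widehat{\mathcal Y}_\tau$, this subspace is $H_\tau^{\rm r}$-nonnegative by (3.1). By (1.1), there is a subspace of codimension at most $k$ on which $\|A(\tau,\bar\tau)^*y\|\le\|y\|$. On that subspace,

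$$
y^*H^{\rm r}_\tau y\ge\Big(1-\frac1{a_h}-\frac{b_h-2}{b_h}\Big)\|y\|^2=\frac{2^h-2h}{a_hb_h}\|y\|^2\ge0 .
$$

Lemma 2.2 provides $\mathcal Y_\tau$, and the same argument provides $\mathcal Z_\tau$. $\square$

From now on, we write $\gamma_t=\sqrt{2^t+2t-2}$. Note that $\gamma_t\le 2^{(t+1)/2}$.

**Theorem 3.2.** *Let $A$ be an $\epsilon$-$(\mathcal T_p,k)$-HSS matrix. There is a matrix $B$ of HSS rank at most $k$ with*

$$\|A-B\|\le\sqrt{2^p+2p-2}\;\epsilon .$$

*Moreover, $(B-A_{\rm diag})(\tau,\mathcal I)$ and $(B-A_{\rm diag})(\mathcal I,\tau)$ have rank at most $k$ for every leaf $\tau$. If $A$ is Hermitian, then $B$ can be chosen Hermitian.*

*Proof.* Let $\epsilon=1$ and run Algorithm 1. The error bound is Lemma 3.1 at the root.

Fix $\tau\ne\mathcal I$ and $y\in\mathcal Y_\tau$. For every proper ancestor $\omega$ of $\tau$, the extension of $y$ by zeros lies in $\widehat{\mathcal Y}_\omega$. Hence $y^*D_\omega(\tau,\omega)=y^*M_\omega(\tau,\omega)$. Induction along the path from $\tau$ to the root gives

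$$
y^*D_{\mathcal I}(\tau,\bar\tau)=y^*A(\tau,\bar\tau),\qquad y^*D_{\mathcal I}(\tau,\tau)=y^*D_\tau .
$$

The first identity says that $\mathcal Y_\tau$ annihilates $B(\tau,\bar\tau)$, which therefore has rank at most $k$. At a leaf we have $D_\tau=0$, so $\mathcal Y_\tau$ annihilates all of $(B-A_{\rm diag})(\tau,\mathcal I)$. The columns are treated in the same way.

If $A$ is Hermitian, we can maintain $\mathcal Y_\tau=\mathcal Z_\tau$ and $D_\tau=D_\tau^*$ throughout. Indeed, for $M=M^*$ and $P=Q$, the matrix $D$ in Lemma 2.1 can be replaced by $(D+D^*)/2$. $\square$

### 3.2. Sharpness of the constant

In the following example, strong local couplings use up the available rank at the leaves. Many weak couplings then remain unresolved, and they all lie in the same columns.

**Theorem 3.3.** *For all $p,k\ge1$, we have $E_p(k,k)\ge\sqrt{2^p-1}$. Leaves of size $2k$ suffice for this bound.*

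*Proof.* For $p=1$, take a sibling block equal to $I_{2k}$. Let $p\ge2$ and $L\ge1$, and put $P=I_k\oplus0$ and $Q=0\oplus I_k$, both of order $2k$. The nonzero blocks of $A$ are

$$
A_{i1}=Q\quad(i\ge2),\qquad A_{23}=LP,\qquad A_{ii'}=LP\quad(i\ge3),
$$

where $i'$ is the sibling of leaf $i$.

We first verify (1.1) with $\epsilon=1$. The columns belonging to a single leaf contain only copies of $Q$ or only copies of $LP$, so they have rank at most $k$. The HSS block row of leaf $1$ vanishes. That of any other leaf has the singular values $L$ and $1$, each $k$ times.

A node $\tau$ that is not a leaf does not separate sibling leaves. Its HSS block row contains a block $A_{i1}$ only if leaf $1$ lies outside $\tau$, and contains $A_{23}$ only if leaf $1$ lies inside $\tau$. For the HSS block column, the two cases are exchanged. In each case, all nonzero blocks lie in the columns of a single leaf, and the rank is at most $k$.

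Let $B$ have HSS rank at most $k$ and put $\delta=\|A-B\|$. By (2.1), $L\|\Pi_iP\|\le\delta$ for $i\ge2$. Consequently,

$$\|\Pi_iQ\|_F^2=\operatorname{tr}\Pi_i-\|\Pi_iP\|_F^2\ge k(1-\delta^2/L^2).$$

It follows that

$$
k\delta^2\ge\sum_{i\ge2}\|\Pi_i(A-B)_{i1}Q\|_F^2=\sum_{i\ge2}\|\Pi_iQ\|_F^2\ge(2^p-1)\,k\,(1-\delta^2/L^2).
$$

Thus $\delta^2\ge(2^p-1)/\big(1+(2^p-1)L^{-2}\big)$, and we let $L\to\infty$. $\square$

*Remark 3.4.* In [8, Section 4.4], the bound (1.2) is applied to the solution of a Sylvester equation with HSS coefficients and separated numerical ranges. Theorem 3.2 can be substituted there, and it preserves the Hermitian structure in the Lyapunov case. Our lower bounds concern the whole class (1.1). They do not assert that solutions of matrix equations attain the worst case.

## 4. Approximation with a multiple of the rank

Additional rank allows us to cut the tree into layers and to approximate each layer separately. Part (b) of the next theorem is needed in Section 5.

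**Theorem 4.1.** *Let $A$ be a $1$-$(\mathcal T_p,k)$-HSS matrix, let $t\ge1$ be an integer, and put $r=\lceil p/t\rceil$.*

*(a) There is a matrix $B$ of HSS rank at most $rk$ with $\|A-B\|\le r\gamma_t$.*

*(b) There is a matrix $B$ of HSS rank at most $rk$ and HODLR rank at most $k$ such that $B_{\rm diag}=A_{\rm diag}$ and every sibling block of $A-B$ has norm at most $\gamma_t$.*

*Proof.* Choose levels $0=\ell_0<\dots<\ell_r=p$ with gaps at most $t$, and put $A^{(j)}=\sum_{\ell_{j-1}<\ell\le\ell_j}A_\ell$. This matrix is block diagonal with respect to the nodes $\omega$ on level $\ell_{j-1}$.

Consider the subtree with root $\omega$ and leaves on level $\ell_j$. With respect to this subtree, $A^{(j)}(\omega,\omega)$ has zero diagonal blocks, and its HSS block rows and columns are submatrices of those of $A$. Applying Theorem 3.2 for every $\omega$ gives a block diagonal matrix $B^{(j)}$ with $\|A^{(j)}-B^{(j)}\|\le\gamma_t$.

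With respect to $\mathcal T_p$, the HSS block rows of $B^{(j)}$ vanish up to level $\ell_{j-1}$ and have rank at most $k$ up to level $\ell_j$. On deeper levels they are submatrices of $B^{(j)}(\tau,\mathcal I)$ with $\tau$ on level $\ell_j$. These have rank at most $k$ by the second assertion of Theorem 3.2. The same holds for the columns. Hence $B=A_{\rm diag}+\sum_jB^{(j)}$ satisfies (a).

For (b), set the diagonal blocks of $B^{(j)}$ on level $\ell_j$ to zero before summing. The HSS block rows and columns up to that level do not change. The deeper ones become submatrices of these, padded with zeros, so the HSS rank remains at most $k$. Each sibling block of the sum now comes from a single $B^{(j)}$, and its error is a submatrix of $A^{(j)}-B^{(j)}$. $\square$

The same rank $k\lceil p/t\rceil$ appears in a lower bound. For the tree with $2^p$ leaves of size one, let $T_\ell$ be the symmetric matrix with entries $2^{\ell-p}$ in the sibling blocks on level $\ell$ and zeros elsewhere. For a node $\tau$ on level $m$, the block $T_\ell(\tau,\bar\tau)$ vanishes if $\ell>m$. Otherwise it has rank one and norm $2^{(\ell-m)/2}$.

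**Theorem 4.2.** *Let $t\ge1$ be an integer and put $r=\lceil p/t\rceil$. For every $K\geq 0$,*

$$E_p(k,K)^2\ge2^t\Big(1-\frac{K}{rk}\Big).$$

*Leaves of size $rk$ suffice for this bound.*

*Proof.* Write $I_{rk}=P_1+\dots+P_r$ with coordinate projectors of rank $k$. Put $\ell_j=1+(j-1)t\le p$ and

$$A=2^{t/2}\sum_{j=1}^rT_{\ell_j}\otimes P_j .$$

Up to permutations and zero padding, an HSS block row on level $m$ is a direct sum of matrices of rank $k$ and norm $2^{(t+\ell_j-m)/2}$, one for each $\ell_j\le m$. All of these norms except the last are at most $1$. Since $A$ is symmetric, it is a $1$-$(\mathcal T_p,k)$-HSS matrix.

Let $B$ have HSS rank at most $K$ and put $\delta=\|A-B\|$. Consider a node $\tau$ on level $\ell_j$, regarded as a set of $\nu=2^{p-\ell_j}$ leaves. Put $X=\nu^{-1/2}\mathbf 1_{\tau'}\otimes P_j$, where $\mathbf 1_{\tau'}$ is the indicator vector of $\tau'$. Then $\|X\|_F^2=k$. For $i\in\tau$, the $i$th block of $AX$ is $2^{t/2}\nu^{-1/2}P_j$, while $\Pi_i$ annihilates the $i$th block of $BX$. Therefore

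$$
k\delta^2\ge\|(A-B)X\|_F^2\ge\frac{2^t}{\nu}\sum_{i\in\tau}\operatorname{tr}(\Pi_iP_j).
$$

We average over the nodes on level $\ell_j$ and then sum over $j$. By (2.1), this gives

$$rk\,\delta^2\ge2^{t-p}\sum_i\operatorname{tr}\Pi_i\ge2^t(rk-K).\qquad\square$$

**Corollary 4.3.** *Let $K\ge k$, $r=\lfloor K/k\rfloor$, and $p>r$. Then*

$$
\sqrt{\frac{(r+1)k-K}{2(r+1)k}}\;\,2^{p/(2r)}\le E_p(k,K)\le2r\,2^{p/(2r)} .
$$

*Proof.* For the upper bound, apply Theorem 4.1(a) with $t=\lceil p/r\rceil$, for which $\lceil p/t\rceil\le r$. For the lower bound, apply Theorem 4.2 with $t=\lfloor(p-1)/r\rfloor$, for which $t\ge p/r-1$ and $\lceil p/t\rceil\ge r+1$. $\square$

## 5. The rank required for a prescribed accuracy

Let $K_p(k,\gamma)$ be the smallest $K$ with $E_p(k,K)\le\gamma$, and put $K_p(k,\gamma)=\infty$ if there is none. Theorem 4.1(a) adds up the errors of all layers, and so it reaches an error $O(p)$ only with a rank of order $kp$. To do better, we split its error into a part that is unavoidable and a part that can be corrected with little additional rank.

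### 5.1. The attainable accuracy

The next bound uses leaves that are large compared with $K$.

**Theorem 5.1.** *For all $k$ and $K$, we have $E_p(k,K)\ge(p-1)/\sqrt2$.*

*Proof.* We may assume $p\ge2$. Let $S=\operatorname{diag}(1,-1,1,-1,\dots)$ be of order $2^p$, and put $\lambda=(p-1)/\sqrt2$ and

$$T=\frac1{\sqrt2}\sum_{\ell=1}^{p-1}(T_\ell-ST_\ell S).$$

For a node $\tau$ on a level $1\le m\le p-1$, the normalized restrictions $u,v$ of $\mathbf 1,S\mathbf 1$ to $\tau$ are orthonormal, and

$$
T(\tau,\bar\tau)T(\tau,\bar\tau)^*=\frac12\sum_{\ell=1}^m2^{\ell-m}(uu^*+vv^*)\preceq I .
$$

Up to a zero entry, the HSS block row of a leaf is a row of that of its parent. Hence $A=T\otimes I_d$ is a $1$-$(\mathcal T_p,k)$-HSS matrix for leaves of any size $d$.

We have $T\mathbf 1=\lambda\mathbf 1$ and $TS\mathbf 1=-\lambda S\mathbf 1$. The matrix $Z=2^{-p-1}(\mathbf 1\mathbf 1^*-S\mathbf 1\mathbf 1^*S)$ has zero diagonal and nuclear norm $1$, and $\operatorname{tr}(ZT)=\lambda$. Its $2^\ell$ sibling blocks on level $\ell$ have norm at most $2^{-\ell}$.

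If $B$ has HSS rank at most $K$, each of its sibling blocks has nuclear norm at most $K\|B\|$. Thus $|\operatorname{tr}((Z\otimes I_d)B)|\le pK\|B\|$. With $\delta=\|A-B\|$, we obtain

$$
d\,\delta\ge\big|\operatorname{tr}\big((Z\otimes I_d)(A-B)\big)\big|\ge d\lambda-pK(\|T\|+\delta).
$$

Hence $\delta\ge(d\lambda-pK\|T\|)/(d+pK)$, which tends to $\lambda$ as $d\to\infty$. $\square$

In the HODLR format, the leading constant $1/\sqrt2$ can be approached by averaging truncations from several levels. For an integer $s\ge1$, put $c_s=(2-2^{1-s})^{-1/2}$. This sequence decreases from $1$ to $1/\sqrt2$.

**Lemma 5.2.** *Let $A$ be a $1$-$(\mathcal T_p,k)$-HSS matrix and let $1\le s\le p$. There is a matrix $N$ with $N_{\rm diag}=0$ and $\|N\|\le c_sp+s$ such that all sibling blocks of $N$ have norm at most $4$ and $A-N$ has HODLR rank at most $(2^s-1)k$.*

*Proof.* For each node $\sigma\ne\mathcal I$, choose an $n\times n$ matrix $F_\sigma$ supported on $\sigma\times\bar\sigma$ such that $\|F_\sigma\|\le1$ and $(A-F_\sigma)(\sigma,\bar\sigma)$ has rank at most $k$. Let $F^{(m)}$ be the sum of the $F_\sigma$ on level $m$.

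The rows of a sibling block on level $\ell\le m$ consist of $2^{m-\ell}$ nodes of level $m$. This block of $A-F^{(m)}$ therefore has rank at most $2^{m-\ell}k$, and this block of $F^{(m)}$ has norm at most $2^{(m-\ell)/2}$.

The weights $w_i=c_s^22^{-i}$, $0\le i<s$, satisfy

$$\sum_i w_i=1,\qquad\sum_i2^iw_i^2=c_s^2,\qquad\sum_i2^{i/2}w_i\le4 .$$

With the level notation of Section 2.1, set

$$
N=\sum_{\ell=1}^{p-s+1}\sum_{i=0}^{s-1}w_iF^{(\ell+i)}_\ell+\sum_{\ell=p-s+2}^{p}F^{(\ell)}_\ell .
$$

The assertions on the ranks and norms of the sibling blocks follow from the first and third properties of the weights. The second sum has norm at most $s-1$.

In the double sum, collect the terms with $\ell+i=m$ and apply them to a vector $x$. On a node $\sigma$ of level $m$, the result equals $F_\sigma x^\sigma$, where

$$x^\sigma=\sum_iw_i\,x|_{\sigma_i'} .$$

Here $\sigma_i$ is the ancestor $i$ levels above $\sigma$, restrictions are extended by zeros, and $i$ runs over the indices that occur. The sets $\sigma_i'$ are disjoint, and each node on level $m-i$ has $2^i$ descendants on level $m$. Hence

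$$\sum_\sigma\|F_\sigma x^\sigma\|^2\le\sum_\sigma\|x^\sigma\|^2\le\sum_i2^iw_i^2\,\|x\|^2\le c_s^2\|x\|^2 .$$

Each of the $p$ values of $m$ thus contributes at most $c_s$ to $\|N\|$. $\square$

### 5.2. From the HODLR to the HSS format

A matrix of HODLR rank $m$ can have HSS rank $mp$. If its sibling blocks are bounded, much of this rank can be removed. The proof bisects the set of levels. It uses the residual of a Nyström approximation, see [6], to make the errors of the two halves nearly orthogonal. We write $q=\lceil\log_2p\rceil$.

**Lemma 5.3.** *Let $R$ have HODLR rank at most $m$, with $R_{\rm diag}=0$ and all sibling blocks of norm at most $\beta$. For every real $\theta\ge1$, there is a matrix $\widetilde R$ of HSS rank at most $mpq/\theta$ with*

$$\|R-\widetilde R\|\le\beta\,\theta\,(1+q/2)^2 .$$

*Proof.* Let $\beta=1$. We first pass to positive semidefinite matrices on $\mathbb C^n\oplus\mathbb C^n$. For a node $\omega$, let $\mathcal H_\omega$ be the subspace of vectors with both halves supported in $\omega$.

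If $\omega$ is not a leaf, let $R_\omega$ be the $n\times n$ matrix that contains only the two sibling blocks of its children. From a compact singular value decomposition $R_\omega=U\Sigma V^*$, define

$$
G_\omega=\frac12\begin{bmatrix}U\\V\end{bmatrix}\Sigma\begin{bmatrix}U\\V\end{bmatrix}^* .
$$

Then $0\preceq G_\omega\preceq I$. This matrix has rank at most $2m$, its range lies in $\mathcal H_\omega$, and its upper right block is $R_\omega/2$. For a set $J\subseteq\{0,\dots,p-1\}$ of consecutive levels, let $G_J$ be the sum of the $G_\omega$ on these levels.

We say that a matrix has *cost* at most $c$ if it is a sum of Hermitian matrices $C_\omega$ with ranges in $\mathcal H_\omega$, whose ranks add up to at most $c$ along every path from the root to a leaf. The cost is subadditive.

*Claim.* If $1\le|J|\le2^j$, there is a matrix $D_J$ such that:

- $0\preceq D_J\preceq G_J$, and $D_J$ is block diagonal with respect to the spaces $\mathcal H_\omega$ on level $\min J$;
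- $G_J-D_J$ has cost at most $m|J|j/\theta$;
- $\|D_J\|\le\theta(1+j/2)^2$.

We prove the claim by induction on $j$. If $|J|=1$, take $D_J=G_J$. Otherwise, let $J_1$ consist of the first $\lfloor|J|/2\rfloor$ levels of $J$, and let $J_2$ consist of the others. Both sets have at most $2^{j-1}$ elements, so $D_{J_1}$ and $D_{J_2}$ are available.

Let $\sigma$ run through the nodes on level $\min J_2$. For an ancestor $\omega$ of $\sigma$ on a level in $J_1$, project the range of $G_\omega$ orthogonally into $\mathcal H_\sigma$, and let $Q_{\omega,\sigma}$ be the orthogonal projector onto the resulting subspace. The range of $G_\omega$ lies in that of the orthogonal projector $\sum_{\sigma\subset\omega}Q_{\omega,\sigma}$, so this projector dominates $G_\omega$. With $H_\sigma=\sum_\omega Q_{\omega,\sigma}$, we obtain

$$
D_{J_1}\preceq G_{J_1}\preceq\sum_\sigma H_\sigma,\qquad\operatorname{tr}H_\sigma\le2m|J_1|\le m|J| . \tag{5.1}
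$$

Let $\mathcal V_\sigma\subseteq\mathcal H_\sigma$ be spanned by the eigenvectors of $H_\sigma$ with eigenvalues larger than $\theta$. Its dimension is at most $m|J|/\theta$. Denote by $Y_\sigma$ the diagonal block of $D_{J_2}$ on $\mathcal H_\sigma$, extended by zeros, and by $P_\sigma$ the orthogonal projector onto $Y_\sigma^{1/2}\mathcal V_\sigma$. Define

$$
Y=\sum_\sigma Y_\sigma^{1/2}(I-P_\sigma)Y_\sigma^{1/2},\qquad D_J=D_{J_1}+Y .
$$

The matrix $Y$ is block diagonal and $0\preceq Y\preceq D_{J_2}$, which gives the first property. The difference $D_{J_2}-Y=\sum_\sigma Y_\sigma^{1/2}P_\sigma Y_\sigma^{1/2}$ has cost at most $m|J|/\theta$. Adding the costs for $J_1$ and $J_2$ gives the second property.

By construction, $Y$ annihilates every $\mathcal V_\sigma$. Hence (5.1) implies $Y^{1/2}D_{J_1}Y^{1/2}\preceq\theta Y$. Both $\|D_{J_1}\|$ and $\|Y\|$ are at most $f=\theta(1+(j-1)/2)^2$. As in [7], we compare the two Gram matrices of $[D_{J_1}^{1/2},\,Y^{1/2}]$ and find

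$$
\|D_J\|=\left\|\begin{bmatrix}D_{J_1}&D_{J_1}^{1/2}Y^{1/2}\\Y^{1/2}D_{J_1}^{1/2}&Y\end{bmatrix}\right\|
\le f+\sqrt{\theta f}\le\Big(\sqrt f+\tfrac12\sqrt\theta\Big)^2=\theta(1+j/2)^2 .
$$

This proves the claim.

Finally, take $J=\{0,\dots,p-1\}$ and $j=q$, and let $\widetilde R$ be twice the upper right block of $G_J-D_J$. A summand $C_\omega$ contributes to the HSS block row or column of a node $\tau$ only if $\omega$ is a proper ancestor of $\tau$. The HSS rank of $\widetilde R$ is therefore at most $mpq/\theta$.

The matrix $R-\widetilde R$ is the upper right block of $2D_J-\|D_J\|I$. Since $D_J\succeq0$, its norm is at most $\|D_J\|$. $\square$

### 5.3. The optimal rank

We now combine the three approximations.

**Theorem 5.4.** *Let $1\le s\le p$ and $t\ge1$ be integers, let $\theta\ge1$, and put*

$$K=k\lceil p/t\rceil+\lfloor2^skpq/\theta\rfloor .$$

*Then*

$$
E_p(k,K)\le c_sp+s+\theta\,(1+q/2)^2(\gamma_t+4). \tag{5.2}
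$$

*Proof.* Let $A$ be a $1$-$(\mathcal T_p,k)$-HSS matrix. Take $B$ from Theorem 4.1(b) and $N$ from Lemma 5.2, and put $R=A-B-N$. Then $R_{\rm diag}=0$.

Writing $R=(A-N)-B$ shows that $R$ has HODLR rank at most $2^sk$. Writing $R=(A-B)-N$ shows that its sibling blocks have norm at most $\gamma_t+4$. With $\widetilde R$ from Lemma 5.3, the matrix $B+\widetilde R$ has HSS rank at most $K$. Its error is $A-(B+\widetilde R)=N+(R-\widetilde R)$, which is bounded by the right-hand side of (5.2). $\square$

**Corollary 5.5.** *For every $\eta>0$ there are constants $p_0$ and $C$ with the following property. If $p\ge p_0$, $k\ge1$, $\gamma\ge(1/\sqrt2+\eta)p$, and $g=\log_2\gamma$, then*

$$
\Big(1-\frac{C\log g}{g}\Big)\frac{kp}{2g}\;\le\;K_p(k,\gamma)\;\le\;\Big(1+\frac{C\log g}{g}\Big)\frac{kp}{2g}+k .
$$

*For $\gamma<(p-1)/\sqrt2$, we have $K_p(k,\gamma)=\infty$.*

*Proof.* The last assertion is Theorem 5.1. In the rest of the proof, all implied constants depend only on $\eta$. Since $\gamma\ge p/\sqrt2$, we can make $g$ as large as needed by increasing $p_0$.

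For the lower bound, take $t=\lceil2g+\log_2g\rceil$. If $E_p(k,K)\le\gamma$, then Theorem 4.2 gives

$$K\ge k\lceil p/t\rceil\,(1-\gamma^22^{-t})\ge\frac{kp}{t}\Big(1-\frac1g\Big).$$

For the upper bound, fix $s$ with $c_s\le1/\sqrt2+\eta/4$. For large $p$,

$$c_sp+s\le(1/\sqrt2+\eta/2)p\le(1-\eta')\gamma,$$

where $\eta'>0$ depends only on $\eta$. We also have $q\le g+2$. Choose

$$\theta=2^sqg^2,\qquad t=\lfloor2g-12\log_2g\rfloor .$$

Then $\theta(1+q/2)^2=O(g^5)$ and $\gamma_t\le\sqrt2\,\gamma g^{-6}$. The last term of (5.2) is therefore $O(\gamma/g+g^5)$, which is at most $\eta'\gamma$ for large $g$. Theorem 5.4 now gives

$$K_p(k,\gamma)\le\frac{kp}{t}+k+\frac{kp}{g^2}.$$

In both bounds $t=2g+O(\log g)$, and the result follows. $\square$

If $\log\gamma=o(p)$, the additive term $k$ is of lower order, and $K_p(k,\gamma)\sim kp/(2\log_2\gamma)$. This is the third statement of the introduction.

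## 6. Concluding remarks

We have determined, asymptotically in the tree depth, what blockwise singular value bounds imply about HSS approximation in the 2-norm. At unchanged rank, the constant of [8] can be halved and no further. At a fixed larger rank, the exponent is divided by $\lfloor K/k\rfloor$. For every fixed $\eta>0$, a rank of about $kp/(2\log_2p)$ is necessary and sufficient to guarantee the error $(1/\sqrt2+\eta)p\epsilon$, and the factor $1/\sqrt2$ cannot be lowered at any rank.

Three questions remain open.

1. We do not know whether $E_p(k,k)$ equals $\sqrt{2^p-1}$ exactly.
2. For $K=rk$, the two bounds of Corollary 4.3 differ by a factor of order $r^{3/2}$.
3. Our constructions use dense matrix factorizations. We have not investigated whether they can be carried out stably and at nearly linear cost when $A$ is already given in a hierarchical format.
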